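\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\UU{\mathbb{U}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}

\begin{document}

\title{\Large A short proof of asymptotic normality for the maximum profile
binomial likelihood estimator in the semiparametric Box--Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
In the semiparametric Box--Cox model, a power transform of the response is linear in
the covariates and the error law is unspecified. Li, Yu, Chen, and Qin (2021) estimate
the parameters by maximizing a profile binomial likelihood, and derive a normal limit
through twenty lemmas. We give a short proof. It splits the log-likelihood into a term
that is linear in the empirical distribution function and a nonnegative remainder,
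which is controlled by the inverse moment of a binomial variable. The proof does not
need the original assumption that the model probabilities are bounded away from 0 and
1, an assumption that no distribution satisfies. It also shows that the factor $1/4$
in the original covariance formula must be removed.

\vspace{0.15in}
\noindent\textsc{Keywords}: Asymptotic normality; binomial likelihood; Box--Cox
transformation; U-statistics; Vapnik--Chervonenkis class

\section{Introduction}

The model of Box and Cox (1964) relates a positive response $Y$ to covariates
$X\in\RR^p$ through
\begin{equation}\label{model}
Y^{(\lambda)}=\gamma+X^T\beta+\epsilon ,
\end{equation}
where $y^{(\lambda)}=(y^\lambda-1)/\lambda$, read as $\log y$ at $\lambda=0$, and the
error $\epsilon$ has mean zero and is independent of $X$. The data $Z_i=(Y_i,X_i)$,
$i=1,\ldots,n$, are independent copies of $Z=(Y,X)$. The task is to estimate
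$\theta=(\lambda,\beta^T)^T$ without knowing the law of $\epsilon$.

Foster et al.\ (2001) did this by combining least squares for $\beta$ with a minimum
distance criterion for $\lambda$. Li et al.\ (2021) instead maximize a binomial
likelihood for the indicators $I(Y_i\le Y_j)$, with the empirical distribution function
of the residuals in place of the unknown one. Their main theorem asserts that this
estimator is asymptotically normal.

We give a short, self-contained proof for the same estimator. The statement needs two
repairs: one of its hypotheses can never hold, and its covariance matrix is too small
by a factor of four. We delete that hypothesis, without a substitute, and obtain the
correct covariance.

Section~\ref{sec-existing} describes earlier arguments and Section~\ref{sec-est}
defines the estimator. Section~\ref{sec-asym} states the theorem and compares it with
the original. Section~\ref{sec-example} gives a model that satisfies our conditions, and
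Section~\ref{sec-disc} has closing comments. The conditions are listed in Appendix~A,
and Appendix~B contains the whole proof.

\section{Existing Results}\label{sec-existing}

The only earlier proof that we know is that of Li et al.\ (2021); all our comments
refer to the arXiv version of May 2021. It establishes consistency, the root $n$ rate,
and normality in turn, and we keep this outline. Each of their steps has its own
expansion of the likelihood. The last two each analyze a third-order U-process by
decoupling, followed by bracketing bounds for random function classes that change with
$n$. Eight lemmas are quoted and twelve are proved. Here one decomposition serves all
three steps, and a textbook maximal inequality for second-order U-processes is applied
once. The way we pass from a quadratic expansion to the limit law follows Sherman
(1993).

The logarithms in a binomial likelihood are singular at the extreme observations. Li et
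al.\ (2021) exclude the singularity by assumption. In an instrumental variable model,
Lee et al.\ (2016) avoid it by trimming a fixed fraction of the sample. We need neither
device. Yu et al.\ (2021) study a related pairwise likelihood, but with an isotonic
estimate of the link function, and obtain the rate $n^{-1/3}$ for its maximizer.

\section{The Maximum Profile Binomial Likelihood Estimator}\label{sec-est}

Put $V_\theta=Y^{(\lambda)}-X^T\beta$, $V_{\theta,j,i}=Y_j^{(\lambda)}-X_i^T\beta$,
$V_{\theta,i}=V_{\theta,i,i}$, and $I_{i,j}=I(Y_i\le Y_j)$. A subscript $0$ in place of
$\theta$ stands for the true value $\theta_0=(\lambda_0,\beta_0^T)^T$. Let
\[
F_\theta(t)=P(V_\theta\le t),\qquad
\widehat G_\theta(t)=\frac1n\sum_{k=1}^nI(V_{\theta,k}\le t),\qquad
\widehat F_\theta=(\widehat G_\theta\vee n^{-2})\wedge(1-n^{-2}).
\]
For $i\ne j$, the variable $I_{i,j}$ is Bernoulli with mean $F_0(V_{0,j,i})$ given
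$(X_i,Z_j)$. This suggests the criterion
\[
\ell(\theta)=\sum_{j=1}^n\sum_{i=1}^n\Big[I_{i,j}\log\widehat F_\theta(V_{\theta,j,i})
+(1-I_{i,j})\log\{1-\widehat F_\theta(V_{\theta,j,i})\}\Big].
\]
It takes finitely many values, so it attains its maximum over the parameter set
$\Theta$. The estimator $\widehat\theta$ is any measurable maximizer.

\section{Joint Asymptotic Distribution}\label{sec-asym}

Write
\[
\pi_\theta=F_\theta(V_{\theta,2,1}),\qquad m=\pi_0(1-\pi_0),\qquad
\dot\pi_0=\dot F_0(V_{0,2,1})+F_0'(V_{0,2,1})\dot V_{0,2,1},
\]
where a dot denotes a derivative in $\theta$ and a prime a derivative in $t$. With
$\dot\pi_0/m$ read as $0$ where $m=0$, define
\begin{align*}
\varphi(z)&=E\Big\{\frac{\dot\pi_0}{m}(I_{1,2}-\pi_0)\,\Big|\,Z_1=z\Big\},&
\Sigma_1&=E\Big(\frac{\dot\pi_0\dot\pi_0^T}{m}\Big),\\
\psi(z)&=-E\Big[\frac{\dot\pi_0}{m}\{I(V_{0,3}\le V_{0,2,1})-\pi_0\}\,\Big|\,Z_3=z\Big],&
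\Sigma_2&=\mathrm{var}\{\varphi(Z)+\psi(Z)\}.
\end{align*}
The ratio $\|\dot\pi_0\|^2/m$ is bounded, by \eqref{glaeser} below. Hence $\Sigma_1$ is
finite, and $\varphi$ and $\psi$ are square integrable with mean zero. Li et al.\ (2021)
omit the centering term $-\pi_0$ from $\psi$. Whenever their integral exists, this only
shifts $\psi$ by a constant, so $\Sigma_1$ and $\Sigma_2$ are their matrices.

\begin{theorem}\label{thm}
Under Conditions 1--5 in Appendix A,
\[
\sqrt n(\widehat\theta-\theta_0)
=\Sigma_1^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(Z_i)+\psi(Z_i)\}+o_p(1)
\ \rightsquigarrow\ N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}).
\]
\end{theorem}

\begin{remark}[The hypotheses]\label{rem-hyp}
Condition 2 of Li et al.\ (2021) requires $F_0(y^{(\lambda_0)}-x^T\beta_0)$ to be
bounded away from 0 and 1 on a set that contains $Z$ almost surely. It also makes $F_0$
continuous, so that $F_0(V_0)$ is uniform on $(0,1)$. These requirements contradict each
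other, and the original theorem, read literally, holds only vacuously. Our conditions
are obtained from theirs by deleting this clause and several others. We also state that
$\theta_0$ is interior to $\Theta$, which their proof uses tacitly when it lets the local
parameter range over $\RR^{p+1}$.
\end{remark}

\begin{remark}[The constant]
The covariance stated by Li et al.\ (2021) is
$\frac14\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}$. In the proof of Lemma 17 of their
supplement the Hessian is computed correctly, but the Taylor expansion that follows
omits the coefficient $1/2$. The quadratic term should be $-\frac12h^T\Sigma_1h$ rather
than $-h^T\Sigma_1h$, and this removes the factor $1/4$.
\end{remark}

\section{An Example}\label{sec-example}

This section is not used in the proof. It shows that our conditions can be met with
$\Sigma_2$ positive definite, so that the two covariance formulas really differ.

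Let $\log Y=X+\epsilon$, where $X$ is uniform on $[0,1]$ and $\epsilon$ has a symmetric
density $f\in C^\infty(\RR)$ that is positive exactly on $(-1,1)$. Let $\Theta$ be a
compact neighborhood of $\theta_0=(0,1)^T$. Conditions 1 and 3 are clear. For $\theta$
near $\theta_0$ we have $|V_\theta|\le2$ and, for $|t|<3$,
\[
F_\theta(t)=\int_0^1F_0\big[\lambda^{-1}\log\{1+\lambda(t+x\beta)\}-x\big]\,dx .
\]
The integrand extends smoothly to $\lambda=0$, which gives Condition 2.

If $\pi_\theta=\pi_0$ almost surely, then by continuity $\log y-x$ is a function of
$y^{(\lambda)}-x\beta$ on the open set $\{0<x<1,\ |\log y-x|<1\}$. The two gradients are
then parallel, so $y^\lambda=\beta$ on an interval and $\theta=\theta_0$. This is
Condition 4.

Differentiation gives $\dot\pi_0=d(V_{0,2,1},X_1)$, where
\[
d(t,x)=f(t)\big(\,t(x-\tfrac12)+\tfrac12(x^2-\tfrac13),\ \tfrac12-x\,\big)^T .
\]
For $c\ne0$ and $|t|<1$, the map $x\mapsto c^Td(t,x)$ is a nonzero polynomial with
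integral zero over $[0,1]$, so it takes both signs. In particular Condition 5 holds.
Finally, use the coordinates $v=\log y-x$ and $x$, and let $w$ be the density of
$\log Y$. Then
\[
\partial\varphi/\partial v=-d(v,x)\,w(v+x)/[F_0(v)\{1-F_0(v)\}],\qquad |v|<1 .
\]
Thus $c^T\partial\varphi/\partial v$ changes sign with $x$, whereas $\psi$ depends on $v$
alone. So $c^T(\varphi+\psi)$ is not almost surely constant, and $c^T\Sigma_2c>0$.

\section{Discussion}\label{sec-disc}

Two facts make a lower bound on the probabilities unnecessary. First, each observation
is counted in its own empirical distribution function, so the estimated probability of
an observed outcome is at least $1/n$. Second, the reciprocal of the true probability of
a Bernoulli outcome has mean at most 2, however small that probability may be.

We have kept the compact support assumption of Li et al.\ (2021). Errors with unbounded
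support, such as normal errors, are therefore outside both their theorem and ours.

\section*{Appendix A: Regularity Conditions}

\begin{itemize}
\item[] \underline{Condition 1}: The set $\Theta\subset\RR^{p+1}$ is compact and has
$\theta_0$ in its interior. The vector $Z$ takes values in a compact set
$\mathcal Z=\mathcal Y\times\mathcal X\subset(0,\infty)\times\RR^p$.

\item[] \underline{Condition 2}: For some $\eta_0>0$, the map
$(\theta,t)\mapsto F_\theta(t)$ is twice continuously differentiable on
$\{\|\theta-\theta_0\|\le\eta_0\}\times\RR$.

\item[] \underline{Condition 3}: The distribution function of $X^T\beta_0$ is Lipschitz.

\item[] \underline{Condition 4}: The only $\theta\in\Theta$ with $\pi_\theta=\pi_0$
almost surely is $\theta_0$.

\item[] \underline{Condition 5}: The matrix $\Sigma_1$ is invertible.
\end{itemize}
We take $\eta_0\le1$ so small that the ball in Condition 2 lies in $\Theta$. Li et al.\
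(2021) impose the smoothness for $t$ in a compact set containing all values of
$y^{(\lambda)}-x^T\beta$. This is the same requirement, because $F_\theta(t)$ is locally
constant outside that set. Besides the clause in Remark~\ref{rem-hyp}, we have dropped
their lower bound on the gradient of $\pi_\theta$, the uniformity in $\beta$ in
Condition 3, and the invertibility of $\Sigma_2$.

\section*{Appendix B: Proof of Theorem 1}

\subsection*{Preliminaries}

Conditions 1--5 are in force throughout. We write $h=\theta-\theta_0$, and $\lesssim$ for
an inequality up to a constant that depends only on the model. The empirical measure is
$\PP_n$. For a quantity defined in terms of the pair of indices $(1,2)$, $\UU_n$ denotes
its average over all ordered pairs $(i,j)$ with $i\ne j$. Our suprema are of jointly
Borel functions over Euclidean Borel sets, and so are measurable after completion.

We use three standard results. In (R2) and (R3), $\mathcal C$ is a pointwise measurable
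Vapnik--Chervonenkis (VC) class of sets.
\begin{itemize}
\item[(R1)] A U-statistic with an integrable kernel converges in probability to its
mean. If the kernel is square integrable, the statistic differs from its H\'ajek
projection by $O_p(n^{-1})$ (Serfling, 1980, Chapter 5). By the usual finite covering
argument, the convergence is uniform over a compact parameter set if the kernel is
continuous in the parameter and has an integrable envelope.

\item[(R2)] The process $\PP_n-P$ is $O_p(n^{-1/2})$ uniformly on $\mathcal C$. If
$\delta_n\to0$, its increments between sets with $P(C\triangle C')\le\delta_n$ are
uniformly $o_p(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.6.4).

\item[(R3)] For a kernel $f(Z_1,Z_2)$, let $\Pi f=f-E(f|Z_1)-E(f|Z_2)+Ef$. If
$\mathcal C$ consists of subsets of $\mathcal Z^2$ and $g$ is a bounded kernel, then
\[
E\sup_{C\in\mathcal C}|\UU_n\Pi(g1_C)|\le Dn^{-1}(Eg^2)^{1/2},
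\]
where $D$ depends only on the VC dimension. This goes back to Nolan and Pollard (1987,
Theorem 6). It is Corollary 5.6 of Chen and Kato (2020), applied to the symmetrized
kernels.
\end{itemize}

Let $T=V_{0,2,1}$, $J_{\theta,k}=I(V_{\theta,k}\le V_{\theta,2,1})$, and
$\widehat\pi_\theta=n^{-1}\sum_kJ_{\theta,k}=\widehat G_\theta(V_{\theta,2,1})$. The
probability given to the observed value of $I_{1,2}$ is
\[
q_\theta=I_{1,2}\pi_\theta+(1-I_{1,2})(1-\pi_\theta),
\]
and $\widehat q_\theta$ is defined in the same way from $\widehat\pi_\theta$. Put
$s=(2I_{1,2}-1)/q_0$, so that $\widehat q_\theta/q_0=1+s(\widehat\pi_\theta-\pi_0)$. We
record four elementary facts.

\medskip\noindent
(a) The map $y\mapsto y^{(\lambda)}$ is strictly increasing, so $J_{\theta,1}=I_{1,2}$
for every $\theta$. Hence
\begin{equation}\label{count}
n\widehat q_\theta=1+\#\{k\ge2:J_{\theta,k}=I_{1,2}\}.
\end{equation}
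Also, $y^{(\lambda)}-x^T\beta$ is Lipschitz in $\theta$, uniformly on $\mathcal Z$. So
there is a constant $L$ such that
\begin{equation}\label{sandwich}
I(V_{0,k}\le T-L\delta)\le J_{\theta,k}\le I(V_{0,k}\le T+L\delta)
\qquad\text{if }\|h\|\le\delta\le\eta_0 .
\end{equation}

\noindent
(b) Given $W=(X_1,Z_2,\ldots,Z_n)$, the variable $I_{1,2}$ is Bernoulli with mean
$\pi_0=F_0(T)$. Thus $q_0>0$ almost surely, and summing over the possible outcomes gives
\begin{equation}\label{weights}
E(|s|\mid W)=E(1/q_0\mid W)\le2,\qquad
E\{s(\pi_\theta-\pi_0)\}=E(q_\theta/q_0)-1\le0 .
\end{equation}
On $\{m>0\}$ we have $s=(I_{1,2}-\pi_0)/m$, $E(s|W)=0$, and $E(s^2|W)=1/m$.

\medskip\noindent
(c) The variable $T=V_{0,2}+(X_2-X_1)^T\beta_0$ has a density bounded by $\sup F_0'$.
Let $[a,b]$ be the smallest interval containing the support of $V_0$; then $m>0$ exactly
when $a<T<b$. By \eqref{sandwich}, almost surely,
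\begin{equation}\label{outside}
\widehat q_\theta=q_\theta=1\qquad
\text{if }T\notin[a-L\delta,b+L\delta]\text{ and }\|h\|\le\delta\le\eta_0 .
\end{equation}
In particular $\dot\pi_0$ and the Hessian $\ddot\pi_0$ vanish almost surely on $\{m=0\}$.
Given $X$, each $V_\theta$ is a strictly increasing function of $V_0$. So each $F_\theta$
is continuous and, by dominated convergence, $\pi_\theta$ is continuous on all of
$\Theta$.

\medskip\noindent
(d) By Conditions 1 and 2, $\dot\pi_\theta$ and $\ddot\pi_\theta$ are bounded and
uniformly continuous functions of $(\theta,Y_2,X_1)$ for $\|h\|\le\eta_0$. Hence
$0\le\pi_\theta\le\pi_0+h^T\dot\pi_0+C\|h\|^2$. For large $C$ we may take
$h=-\dot\pi_0/(2C)$, which gives $\|\dot\pi_0\|^2\le4C\pi_0$; this is the inequality of
Glaeser (1963). The same argument applies to $1-\pi_\theta$, and to $F_0$ and $1-F_0$ as
functions of $t$. Therefore
\begin{equation}\label{glaeser}
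\|\dot\pi_0\|^2\lesssim m,\qquad\text{and}\qquad
\sqrt{F_0},\ \sqrt{1-F_0}\ \text{ are Lipschitz}.
\end{equation}

The first lemma allows us to use (R2) and (R3). The Box--Cox transformations themselves
are known to form a VC class; see Klaassen et al.\ (2017). For the sets needed here, we
combine the linear dependence argument of Dudley (1978) with a count of zeros.

\begin{lemma}\label{lem-vc}
The sets $\{(y,\tilde y,x):y^{(\lambda)}-\tilde y^{(\lambda)}\le t+x^T\beta\}$, for
$(\lambda,\beta,t)\in\RR^{p+2}$, form a pointwise measurable VC class in
$(0,\infty)^2\times\RR^p$.
\end{lemma}

\begin{proof}
Each set is a pointwise limit of sets with rational parameters, with $t$ approached from
above slowly enough. Now suppose that $N$ blocks of $p+2$ points are shattered. In block
$r$, choose numbers $c_l$, at least one of them positive, with $\sum_lc_l(1,x_l^T)=0$.
Put
\[
g_r(\lambda)=\sum_lc_l\big(y_l^{(\lambda)}-\tilde y_l^{(\lambda)}\big)
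=\sum_lc_l\big(y_l^{(\lambda)}-\tilde y_l^{(\lambda)}-t-x_l^T\beta\big).
\]
A set that omits from this block exactly the points with $c_l>0$ has $g_r(\lambda)>0$.
A set that picks out exactly those points has $g_r(\lambda)\le0$. So the vector
$(I\{g_r(\lambda)>0\})_{r\le N}$ takes $2^N$ values. But $g_r$ is continuous, and
$\lambda g_r(\lambda)$ is a linear combination of at most $2p+4$ exponentials. By
Rolle's theorem it vanishes identically or has at most $2p+3$ zeros. Hence
$2^N\le2N(2p+3)+1$, which bounds $N$.
\end{proof}

Taking $\tilde y=1$ and applying (R2), we obtain
\[
\kappa_n=\sup_{\theta\in\Theta,\,t\in\RR}|\widehat G_\theta(t)-F_\theta(t)|=O_p(n^{-1/2}).
\]
All three steps rest on the next lemma. Let $\rho(u)=u-1-\log u$, which is convex and
nonnegative, and set
\[
A_n(\theta)=\UU_n\{s(\widehat\pi_\theta-\widehat\pi_0)\},\qquad
B_n(\theta)=\UU_n\,\rho(\widehat q_\theta/q_0).
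\]

\begin{lemma}\label{lem-dec}
Uniformly in $\theta\in\Theta$,
\[
\frac{\ell(\theta)-\ell(\theta_0)}{n(n-1)}
=A_n(\theta)-B_n(\theta)+B_n(\theta_0)+o_p(n^{-1}).
\]
\end{lemma}

\begin{proof}
Replace $\widehat F_\theta$ by $\widehat G_\theta$ in $\ell$. By \eqref{count}, and
because $\widehat G_\theta(V_{\theta,i})\ge1/n$, every logarithm then has its argument in
$\{1/n,\ldots,1\}$. So $\ell$ changes by at most $n^2|\log(1-n^{-2})|\le2$. The terms
with $i\ne j$ now give exactly $A_n(\theta)-B_n(\theta)+B_n(\theta_0)$, since
$\log(\widehat q_\theta/q_0)=s(\widehat\pi_\theta-\pi_0)-\rho(\widehat q_\theta/q_0)$.

The terms with $i=j$ add up to $\sum_i\log\widehat G_\theta(V_{\theta,i})$. As $F_\theta$
is continuous, the jumps of $\widehat G_\theta$ are at most $2\kappa_n$. The $r$th
smallest of the numbers $\widehat G_\theta(V_{\theta,i})$ thus lies in
$[r/n,\,r/n+2\kappa_n]$. The sum is therefore $n\int_0^1\log u\,du+o_p(n)$ uniformly in
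$\theta$, and its leading term cancels in $\ell(\theta)-\ell(\theta_0)$.
\end{proof}

\subsection*{Step 1: Consistency}

Lemma~\ref{lem-tail} below, with $\tau=1$, gives $B_n(\theta_0)=O_p(n^{-1})$. Since
$(\log u)''\le-1$ on $(0,1]$,
\[
\rho(\widehat q_\theta/q_0)\ge\tfrac12(\widehat q_\theta-q_0)^2
=\tfrac12(\widehat\pi_\theta-\pi_0)^2
\ge\tfrac14(\pi_\theta-\pi_0)^2-\tfrac12\kappa_n^2 .
\]
Lemma~\ref{lem-dec} and the inequality $\ell(\widehat\theta)\ge\ell(\theta_0)$ then yield
\begin{equation}\label{basic}
\tfrac14\UU_n(\pi_{\widehat\theta}-\pi_0)^2\le A_n(\widehat\theta)+O_p(n^{-1}).
\end{equation}
Write
\begin{equation}\label{split}
A_n(\theta)=\UU_n\{s(\pi_\theta-\pi_0)\}+\UU_n(s\Delta_\theta),\qquad
\Delta_\theta=(\widehat\pi_\theta-\pi_\theta)-(\widehat\pi_0-\pi_0).
\end{equation}
By (R1), \eqref{weights}, and $|\Delta_\theta|\le2\kappa_n$, we have
$\sup_\Theta A_n\le o_p(1)$. Also by (R1), $\UU_n(\pi_\theta-\pi_0)^2$ converges uniformly
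to the continuous function $M(\theta)=E(\pi_\theta-\pi_0)^2$. So \eqref{basic} gives
$M(\widehat\theta)=o_p(1)$. By Condition 4 and compactness, $\widehat\theta\to\theta_0$
in probability.

\begin{lemma}\label{lem-tail}
Let $B_{n,\tau}(\theta)=\UU_n\{I(m\le\tau)\rho(\widehat q_\theta/q_0)\}$. For each $K>0$
there is a constant $C_K$ such that, for all $\tau>0$,
\[
\limsup_{n\to\infty}\ nE\sup_{\|h\|\le K/\sqrt n}B_{n,\tau}(\theta)\le C_KP(0<m\le\tau).
\]
\end{lemma}

\begin{proof}
Put $\delta=K/\sqrt n$ and $\mu=nq_0$, and condition on $(Z_1,Z_2)$. Constants in this
proof may depend on $K$. By \eqref{count} and \eqref{sandwich},
$N_-\le n\widehat q_\theta\le N_+$ for all $\|h\|\le\delta$, where $N_--1$ and $N_+-2$
are binomial with $n-2$ trials. Their success probabilities are $F_0(T\mp L\delta)$ if
$I_{1,2}=1$, and $1-F_0(T\pm L\delta)$ otherwise. By convexity,
\[
\sup_{\|h\|\le\delta}\rho(\widehat q_\theta/q_0)\le\rho(N_-/\mu)+\rho(N_+/\mu).
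\]
Let $N$ be either of $N_\pm$, let $\alpha$ be its success probability, and put
$\nu=\max\{1,(n-1)\alpha\}$. A binomial variable $S$ with parameters $n-2$ and
$\alpha>0$ satisfies
\[
E\frac1{1+S}=\int_0^1(1-\alpha+\alpha u)^{n-2}\,du\le\frac1{(n-1)\alpha}
\]
(Chao and Strawderman, 1972). Since $N\ge1$, we get $E(1/N)\le1/\nu$; also $EN\le\nu+2$.
Moreover $|\nu-n\alpha|\le1$, so \eqref{glaeser} gives $|\sqrt\nu-\sqrt\mu|\le C$. Using
$\rho(u)\le u+1/u-2$ and $\nu\ge1$, we find
\[
\mu E\rho(N/\mu)\le\nu+2+\frac{\mu^2}{\nu}-2\mu
=2+(\sqrt\nu-\sqrt\mu)^2\big(1+\sqrt{\mu/\nu}\big)^2\le2+C^2(2+C)^2 .
\]
Thus $nE\{\sup_{\|h\|\le\delta}\rho(\widehat q_\theta/q_0)\mid Z_1,Z_2\}\le C'/q_0$. By
\eqref{outside} and \eqref{weights},
\[
nE\sup_{\|h\|\le\delta}B_{n,\tau}(\theta)
\le2C'P(m\le\tau,\ a-L\delta\le T\le b+L\delta).
\]
The last probability tends to $P(0<m\le\tau)$, by (c).
\end{proof}

\subsection*{Step 2: Root $n$ consistency}

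We claim that, along any random sequence $\theta$ with $h=o_p(1)$,
\begin{equation}\label{linear}
A_n(\theta)=h^T\PP_n\varphi+o_p(\|h\|^2+n^{-1}).
\end{equation}
The second term in \eqref{split} is $o_p(\|h\|^2+n^{-1})$, by Lemma~\ref{lem-lin} below
and Markov's inequality. By (d), the first term equals
\[
h^T\UU_n(s\dot\pi_0)+\tfrac12h^T\UU_n(s\ddot\pi_0)h+o(\|h\|^2)\,\UU_n|s| .
\]
By (b) and (c), $s\dot\pi_0$ and $s\ddot\pi_0$ are integrable and have mean zero given
$W$. The former is square integrable, by \eqref{glaeser}. So (R1) gives
$\UU_n(s\dot\pi_0)=\PP_n\varphi+O_p(n^{-1})$ and $\UU_n(s\ddot\pi_0)=o_p(1)$, which proves
\eqref{linear}.

Similarly, $\UU_n(\pi_\theta-\pi_0)^2=h^TE(\dot\pi_0\dot\pi_0^T)h+o_p(\|h\|^2)$, and this
matrix is positive definite because $\Sigma_1$ is. With
$\widehat h=\widehat\theta-\theta_0$, inequality \eqref{basic} becomes
\[
\|\widehat h\|^2\le O_p(n^{-1/2})\|\widehat h\|+o_p(\|\widehat h\|^2)+O_p(n^{-1}).
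\]
Hence $\widehat h=O_p(n^{-1/2})$.

\begin{lemma}\label{lem-lin}
For $n\ge3$ and $0<\delta\le\eta_0$,
\[
E\sup_{\|h\|\le\delta}\frac{|\UU_n(s\Delta_\theta)|}{\|h\|^2+n^{-1}}\lesssim\delta^{1/4}.
\]
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}\label{shell}
E\sup_{\|h\|\le\delta}|\UU_n(s\Delta_\theta)|\lesssim\delta^{1/4}(\delta^2+n^{-1}),
\end{equation}
for we can then sum over the shells $2^{-r-1}\delta<\|h\|\le2^{-r}\delta$, $r\ge0$.

Let $H_k=I(|V_{0,k}-T|\le L\delta)$. By \eqref{sandwich},
$|J_{\theta,k}-J_{0,k}|\le H_k$. The variable $U=F_0(V_{0,3})$ is uniform on $(0,1)$, and
\eqref{glaeser} gives $U(1-U)+\delta^2\lesssim m+\delta^2$ on $\{H_3=1\}$. Since $T$ is
independent of $Z_3$ and has a bounded density,
\begin{equation}\label{key}
E\frac{H_3}{m+\delta^2}\lesssim\delta\int_0^1\frac{du}{u(1-u)+\delta^2}
\lesssim\delta\log(2/\delta)\lesssim\delta^{1/2}.
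\end{equation}
Now $\Delta_\theta=n^{-1}\sum_k\xi_{\theta,k}$, where
$\xi_{\theta,k}=J_{\theta,k}-J_{0,k}-(\pi_\theta-\pi_0)$. We bound the contributions of
three groups of terms to \eqref{shell}.

\emph{Terms with $k\le2$.} We have $|\xi_{\theta,1}|+|\xi_{\theta,2}|\lesssim\delta+H_2$.
By Condition 3, $EH_2=P\{|(X_2-X_1)^T\beta_0|\le L\delta\}\lesssim\delta$. By
\eqref{weights}, these terms contribute $\lesssim\delta/n$.

\emph{Terms with $k\ge3$ and $m\le\delta^2$.} Here
$|\xi_{\theta,3}|\le H_3+E(H_3|T)$, which is a function of $W$. By \eqref{weights} and
\eqref{key}, the contribution is at most
\[
4E\{H_3I(m\le\delta^2)\}\le8\delta^2E\frac{H_3}{m+\delta^2}\lesssim\delta^{5/2}.
\]

\emph{Terms with $k\ge3$ and $m>\delta^2$.} Fix $Z_2$, and regard
$g=sI(m>\delta^2)H_3$ as a bounded kernel in $(Z_1,Z_3)$. The kernel
$g(J_{\theta,3}-J_{0,3})=sI(m>\delta^2)(J_{\theta,3}-J_{0,3})$ has mean zero given $Z_3$,
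by (b). Its mean given $Z_1$ is $sI(m>\delta^2)(\pi_\theta-\pi_0)$. Therefore
\[
sI(m>\delta^2)\xi_{\theta,3}=\Pi(gJ_{\theta,3})-\Pi(gJ_{0,3}).
\]
Since $J_{\theta,3}=I\{Y_3^{(\lambda)}-Y_2^{(\lambda)}\le(X_3-X_1)^T\beta\}$,
Lemma~\ref{lem-vc} bounds the VC dimension independently of $Z_2$. For each $j$, apply
(R3) conditionally on $Z_j$ to the other $n-1$ observations, and then average over $j$.
By Jensen's inequality, (b), and \eqref{key}, the contribution is
\[
\lesssim n^{-1}(Eg^2)^{1/2}=n^{-1}\big[E\{I(m>\delta^2)H_3/m\}\big]^{1/2}
\lesssim\delta^{1/4}/n .
\]
Adding the three bounds gives \eqref{shell}.
\end{proof}

\subsection*{Step 3: Asymptotic normality}

Fix $K>0$. We claim that, uniformly in $\|h\|\le K/\sqrt n$,
\begin{equation}\label{quad}
B_n(\theta)-B_n(\theta_0)=\tfrac12h^T\Sigma_1h-h^T\PP_n\psi+o_p(n^{-1}).
\end{equation}
Fix $\tau>0$ and put $\chi=I(m>\tau)$. Define $\Sigma_{1,\tau}$ and $\psi_\tau$ by
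inserting the factor $\chi$ into the expectations that define $\Sigma_1$ and $\psi$.

By \eqref{sandwich}, $\Delta_\theta$ is an increment of $\PP_n-P$ between two sets whose
symmetric difference has probability $O(n^{-1/2})$. So (R2) and (d) give
\[
\widehat\pi_\theta-\pi_0=h^T\dot\pi_0+(\widehat\pi_0-\pi_0)+o_p(n^{-1/2})=O_p(n^{-1/2}),
\]
uniformly in $h$ and in the pair of indices. Where $\chi=1$ we have $|s|\le1/\tau$. The
expansion $\rho(1+u)=u^2/2+O(|u|^3)$ as $u\to0$ therefore yields
\begin{align*}
\UU_n\big[\chi\{\rho(\widehat q_\theta/q_0)-\rho(\widehat q_0/q_0)\}\big]
&=\tfrac12h^T\UU_n(\chi s^2\dot\pi_0\dot\pi_0^T)h
+h^T\UU_n\{\chi s^2\dot\pi_0(\widehat\pi_0-\pi_0)\}+o_p(n^{-1})\\
&=\tfrac12h^T\Sigma_{1,\tau}h-h^T\PP_n\psi_\tau+o_p(n^{-1}).
\end{align*}
The second line follows from (R1) and $E(s^2|W)=1/m$. Indeed, up to $O(n^{-1})$, the
average $\UU_n\{\chi s^2\dot\pi_0(\widehat\pi_0-\pi_0)\}$ is a U-statistic with the fixed
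bounded kernel $\chi s^2\dot\pi_0(J_{0,3}-\pi_0)$. This kernel has mean zero given
$(Z_1,Z_2)$ and mean $-\psi_\tau(Z_3)$ given $Z_3$.

Hence $n$ times the largest error in \eqref{quad} is at most
\[
o_p(1)+n\sup_{\|h\|\le K/\sqrt n}B_{n,\tau}(\theta)+K^2\|\Sigma_1-\Sigma_{1,\tau}\|
+K\sqrt n\,\|\PP_n(\psi-\psi_\tau)\| .
\]
By Jensen's inequality and \eqref{glaeser}, both $\|\Sigma_1-\Sigma_{1,\tau}\|$ and
$nE\|\PP_n(\psi-\psi_\tau)\|^2=E\|\psi(Z)-\psi_\tau(Z)\|^2$ are at most
\[
E\{I(0<m\le\tau)\|\dot\pi_0\|^2/m\}\lesssim P(0<m\le\tau).
\]
Lemma~\ref{lem-tail} bounds the remaining term. Letting $n\to\infty$ and then $\tau\to0$
proves \eqref{quad}.

Finally, let $\widetilde h=\Sigma_1^{-1}\PP_n(\varphi+\psi)=O_p(n^{-1/2})$. By
Lemma~\ref{lem-dec}, \eqref{linear}, and \eqref{quad}, every random sequence
$h=O_p(n^{-1/2})$ satisfies
\[
\frac{\ell(\theta_0+h)-\ell(\theta_0)}{n(n-1)}
=h^T\Sigma_1\widetilde h-\tfrac12h^T\Sigma_1h+o_p(n^{-1}).
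\]
This applies to $\widetilde h$ and, by Step 2, to $\widehat h$. With probability tending
to one, $\theta_0+\widetilde h\in\Theta$, and then
$\ell(\theta_0+\widehat h)\ge\ell(\theta_0+\widetilde h)$. Subtracting the two expansions
gives
\[
\tfrac12(\widehat h-\widetilde h)^T\Sigma_1(\widehat h-\widetilde h)\le o_p(n^{-1}).
\]
So $\sqrt n\,\widehat h=\sqrt n\,\widetilde h+o_p(1)$, and the central limit theorem
completes the proof of Theorem~\ref{thm}. \hfill$\blacksquare$

\vspace{2em}
\centerline{\sc References}
\begin{description}

\item Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations.
{\it Journal of the Royal Statistical Society, Series B}, 26, 211--252.

\item Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive random
variables. {\it Journal of the American Statistical Association}, 67, 429--431.

\item Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: finite sample
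approximations to the U-process supremum with applications. {\it Probability Theory and
Related Fields}, 176, 1097--1163. arXiv:1708.02705.

\item Dudley, R. M. (1978). Central limit theorems for empirical measures.
{\it Annals of Probability}, 6, 899--929.

\item Foster, A. M., Tian, L., and Wei, L. J. (2001). Estimation for the Box--Cox
transformation model without assuming parametric error distribution.
{\it Journal of the American Statistical Association}, 96, 1097--1101.

\item Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable.
{\it Annales de l'Institut Fourier}, 13, 203--210.

\item Klaassen, S., Kueck, J., and Spindler, M. (2017). Transformation models in
high-dimensions. arXiv:1712.07364.

\item Lee, K., Bhattacharya, B. B., Qin, J., and Small, D. S. (2016). A nonparametric
likelihood approach for inference in instrumental variable models. arXiv:1605.03868.

\item Li, P., Yu, T., Chen, B., and Qin, J. (2021). Maximum profile binomial likelihood
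estimation for the semiparametric Box--Cox power transformation model. arXiv:2105.08677.

\item Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence.
{\it Annals of Statistics}, 15, 780--799.

\item Serfling, R. J. (1980). {\it Approximation Theorems of Mathematical Statistics}.
New York: Wiley.

\item Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation
estimator. {\it Econometrica}, 61, 123--137.

\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical
Processes}. New York: Springer.

\item Yu, T., Li, P., Chen, B., Yuan, A., and Qin, J. (2021). Maximum
pairwise-rank-likelihood-based inference for the semiparametric transformation model.
arXiv:2103.13435.

\end{description}

\end{document}
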